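\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,graphicx}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{Obvious Manipulability by Informed Voters:\\ A Characterization of Veto Power and a Sharp Duggan--Schwartz Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Obvious Manipulability by Informed Voters}
\institute{}
\maketitle

\begin{abstract}
Aziz and Lam showed that a voter who knows no other ballot needs veto power in order to have an obvious manipulation. We ask how much veto power a rule can grant without obvious manipulations when voters do know other ballots. We consider onto rules with $m\geq 3$ outcomes and unrestricted strict preferences. For a group whose members know each other's ballots, with at least one ballot hidden from them, we characterize all the attainable distributions of veto power among its coalitions. Equivalently, we characterize the effectivity functions of set-valued rules that neither optimists nor pessimists can manipulate. This gives a sharp generalization of the Gibbard--Satterthwaite and Duggan--Schwartz theorems. If the group can veto every set of $k>m/2$ outcomes and no member has an obvious manipulation, then some member is a weak dictator over at least $k+1$ outcomes. The classical theorems are the case $k=m-1$. For $k\leq m/2$ and at least $k+2$ members, no member need have such power over any outcome. Finally, for $m\geq 4$ and rules whose veto power depends only on the numbers of voters and outcomes involved, we determine the attainable veto power for every number of known ballots.

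\keywords{Social choice \and voting \and obvious manipulation \and veto power.}
\end{abstract}

\section{Introduction}

Public decisions have been made by voice, by roll call and by secret ballot. Even when the ballot is secret, a voter often knows how some of the others will vote, since party colleagues compare their intentions and committee members announce theirs. Such knowledge affects whether she can see a reason to vote untruthfully.

If she knows every ballot, the Gibbard--Satterthwaite theorem~\cite{Gib73,Sat75} applies: with three or more outcomes, only dictatorships are onto and strategyproof. Duggan and Schwartz~\cite{DuSc00} extended the theorem to rules that return a set of outcomes, which an optimist judges by its best element and a pessimist by its worst. If neither can manipulate, and \emph{every singleton is returned at some profile}, then there is a weak dictator, a voter whose first choice is always in the set.

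At the other extreme is \emph{not obvious manipulability (NOM)}, due to Troyan and Morrill~\cite{TrMo20}. It requires that a voter who knows no other ballot cannot improve her best or her worst possible outcome by lying. Aziz and Lam~\cite{AzLa21} found that most common voting rules are NOM. Their explanation is that an obvious manipulation requires a voter who can veto an outcome, and a single voter rarely can. They also showed that veto power does not always lead to an obvious manipulation, and they suggested studying voters whose information lies between the two extremes.

A voter who knows some ballots can combine her own with them, so the relevant veto power is that of a coalition. Most rules give large coalitions a great deal of it. In this paper, we determine which distributions of veto power force an obvious manipulation and which do not. The Duggan--Schwartz theorem does not settle this question, because the known ballots may rule out several outcomes without ever determining the winner.

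\paragraph{Contributions}

Our main result concerns a group $I$ of voters who know each other's ballots, while at least one ballot is hidden from them. Theorem~\ref{th:main} states that a distribution of veto power among the coalitions in $I$ is attained by an onto rule without obvious manipulations by members of $I$ if and only if it satisfies three combinatorial conditions. It assumes no symmetry or efficiency, and nothing about the sets of outcomes that the group can leave open.

We use the characterization to locate the point at which dictators appear. Say that a member \emph{protects} an outcome if the group can veto it, but not without her. Such a member is unavoidable if the group can veto two sets that overlap and together cover all $m$ outcomes. Otherwise she can be avoided, provided that $|I|>m$ (Theorem~\ref{th:range}). In particular, if the group can veto every set of $k>m/2$ outcomes, then one member protects at least $k+1$ outcomes, and both the threshold $m/2$ and the number $k+1$ are optimal (Theorem~\ref{th:half}). With $100$ candidates, the Duggan--Schwartz theorem applies to rules that can narrow the field to any one candidate. Ours applies to rules that can narrow it to any $49$, and the conclusion fails for $50$. The familiar requirement of three outcomes is the inequality $m-1>m/2$.

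We then require NOM for all groups of $t$ voters at once. This is NOM for $t=1$ and strategyproofness when $t$ is the number of voters $n$. Suppose that any $s$ voters can veto exactly the sets of at most $v(s)$ outcomes. For $m\geq 4$ and every $t<n$, Theorem~\ref{th:function} characterizes the attainable functions $v$. It also does so for $m=3$, apart from one boundary case. One consequence is that $v$ can increase at most once between $0$ and $t$. Table~\ref{tab} gives an overview.

\begin{table}[h!]
\centering
\scalebox{0.82}{
\begin{tabular}{lll}
\toprule
\textbf{Requirement on veto power} & \textbf{Some rule is NOM}~~ & \textbf{No rule is NOM}\\
\midrule
\textbf{One informed group $I\neq N$} & & \\
Any given veto structure & (V1)--(V3) hold & otherwise\\
Given vetoable sets, nobody protects, $|I|>m$ & no overlapping pair & some overlapping pair\\
 & covers all outcomes & covers all outcomes\\
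All $k$-sets vetoable, nobody protects, $|I|\geq k+2$~~ & $k\leq m/2$ & $k>m/2$\\
\midrule
\textbf{All groups of $t<n$ voters} & & \\
Any given veto function, $m\geq 4$ & $v(t)=0$ or (T1)--(T3) & otherwise\\
Majority criterion, $n$ odd & $t<n/2$ & $t>n/2$\\
Proportional veto function, $n\geq m\geq 4$ & $t\leq 2n/m$ & $t>2n/m$\\
\bottomrule
\end{tabular}}
\caption{When veto power is compatible with NOM for informed voters.}
\label{tab}
\end{table}

\section{Related Work}

Obvious manipulations of voting rules were first studied by Aziz and Lam~\cite{AzLa21}. Arribillaga and Bonifacio~\cite{ArBo24} characterized the tops-only NOM rules through the vetoes of individual voters. Arribillaga, Bonifacio and Fioravanti~\cite{ABF26} consider joint deviations by coalitions, and prove impossibility results for tops-only rules and for rules that satisfy the majority criterion. In our model a single voter deviates, and the group determines only what she knows. This use of groups is due to Demoor et al.~\cite{Dem26}, who study housing markets. Counting the reports that a manipulator must know is an idea of Hartman, Segal-Halevi and Tao~\cite{HST25}. Their manipulator looks for a deviation that can never hurt her, as in Conitzer, Walsh and Xia~\cite{CWX11}, which is a different criterion from ours.

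The closest result to ours is the Duggan--Schwartz theorem~\cite{DuSc00}, in the formulation of Taylor~\cite{Tay02} given above (see also~\cite{Ian16}). Other impossibility theorems for set-valued rules use different comparisons between sets~\cite{BDS01,Ben02,OzSa08}. Ianovski and Wilson~\cite{IaWi19} keep optimists and pessimists and raise the problem of removing the assumption on singletons. They treat rules that always return exactly two outcomes, and show that a non-manipulable rule of this kind is dictatorial unless it is a union of two single-winner rules on disjoint sets. We allow sets of any size, varying with the profile. Our conclusion concerns veto power and is weaker than their dictatorship. We know of no earlier characterization of the veto power of such rules, and no earlier appearance of the threshold $m/2$ in this problem.

Veto functions and effectivity functions go back to Moulin~\cite{Mou81} and Moulin and Peleg~\cite{MoPe82}, and Kondratev and Nesterov~\cite{KoNe18} measure the veto power of many common rules. Several of our tools are classical. Condition (V2) has the form of the intersection property from voting under constraints~\cite{BMN97,NePu07}, and the cyclic profiles that we use are of the kind used by Nakamura~\cite{Nak79} and Moulin~\cite{Mou81}. Condition (V3) plays the part of the field expansion and group contraction steps in the standard proof of Arrow's theorem. One construction selects the winner by a modulo game, as in implementation theory~\cite{Sai88}. The step that makes these tools applicable here is Lemma~\ref{lem:nested}.

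\section{Preliminaries}

There is a set $N$ of $n\geq 2$ voters and a set $O$ of $m\geq 3$ outcomes. A ballot $\succ_i$ is a linear order on $O$, and $\mathcal{L}(O)$ is the set of all ballots. A voting rule is a function $f:\mathcal{L}(O)^n\to O$. \emph{All voting rules are assumed to be onto.}

A set $S$ is a \emph{top segment} of a ballot if its elements are ranked above all other outcomes, and a \emph{bottom segment} if they are ranked below all other outcomes. We write, for example, $(Y,x,Z)$ for a ballot that lists the set $Y$, then $x$, then the set $Z$, in any order within $Y$ and $Z$.

For a coalition $C\subseteq N$ with ballots $\succ_C$, the \emph{option set} $F(\succ_C)$ consists of the outcomes $f(\succ_C,\succ_{N\setminus C})$, over all ballots of the other voters. The outcomes in $X(\succ_C)=O\setminus F(\succ_C)$ are \emph{excluded}. For $C\subseteq I$ we have
\begin{equation}\label{eq:cap}
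X(\succ_C)=\bigcap_{\succ_{I\setminus C}}X(\succ_C,\succ_{I\setminus C}).
\end{equation}
Let $B_{\succ_i}(\succ_C)$ and $W_{\succ_i}(\succ_C)$ be the best and worst elements of $F(\succ_C)$ under $\succ_i$.

\begin{definition}
A rule is \emph{NOM for the group} $I\subseteq N$ if, for all ballots $\succ_I$, every $i\in I$ and every ballot $\succ_i'$,
\begin{align}
W_{\succ_i}(\succ_I)&\succeq_i W_{\succ_i}(\succ_i',\succ_{I\setminus\{i\}}),\label{eq:worst}\\
B_{\succ_i}(\succ_I)&\succeq_i B_{\succ_i}(\succ_i',\succ_{I\setminus\{i\}}).\label{eq:best}
\end{align}
It is \emph{$t$-NOM} if it is NOM for every group of $t$ voters.
\end{definition}

A ballot that violates \eqref{eq:worst} or \eqref{eq:best} is profitable against some hidden ballots. Hence $1$-NOM is the notion of~\cite{AzLa21,TrMo20}, and $n$-NOM is strategyproofness.

\begin{remark}\label{rem:set}
Conditions \eqref{eq:worst} and \eqref{eq:best} say that neither a pessimist nor an optimist can manipulate the set-valued rule $\succ_I\mapsto F(\succ_I)$. Conversely, let $G$ assign a nonempty set of outcomes to each $\succ_I$, with every outcome in some value of $G$. If $I\neq N$, let a fixed voter outside $I$ choose her favourite element of $G(\succ_I)$. This voting rule has $F(\succ_I)=G(\succ_I)$. Our results on one group are therefore also results on set-valued rules.
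\end{remark}

\begin{definition}
A coalition $C$ \emph{vetoes} a set $S$ if $S\subseteq X(\succ_C)$ for some $\succ_C$. It vetoes an outcome $x$ if it vetoes $\{x\}$. We write $\K_C$ for the family of sets that $C$ vetoes, and call $(\K_C)_{C\subseteq I}$ the \emph{veto structure} of the rule on $I$.
\end{definition}

Taking complements of the vetoed sets gives the effectivity function. Each $\K_C$ is closed under taking subsets, $\K_\emptyset=\{\emptyset\}$, $\K_C\subseteq\K_D$ for $C\subseteq D$, and $O\notin\K_I$. We call any collection $(\K_C)_{C\subseteq I}$ with these four properties a veto structure on $I$.

The following restatement of NOM is used throughout. Proofs omitted from the main text are in the appendix.

\begin{lemma}\label{lem:seg}
A rule is NOM for $I$ if and only if the following hold for all $\succ_I$, $i\in I$ and $\succ_i'$.
\begin{itemize}
\item[\textup{(W)}] A bottom segment of $\succ_i$ that is excluded at $(\succ_i',\succ_{I\setminus\{i\}})$ is excluded at $\succ_I$.
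\item[\textup{(B)}] A top segment of $\succ_i$ that is excluded at $\succ_I$ is excluded at $(\succ_i',\succ_{I\setminus\{i\}})$.
\end{itemize}
A rule that is NOM for $I$ is NOM for every subset of $I$.
\end{lemma}

\section{Conditions for not being Obviously Manipulable}

In this section we fix a nonempty group $I$ and write $\K=\K_I$.

\begin{definition}
A \emph{split} is a partition $(Y,x,Z)$ of $O$ into two sets and one outcome such that $Y\cup\{x\}\in\K$ and $Z\cup\{x\}\in\K$.
\end{definition}

Both $Y$ and $Z$ are nonempty, since $O\notin\K$. A split exists if and only if two sets $S,T\in\K$ overlap and cover $O$: given $x\in S\cap T$, take $Y=S\setminus\{x\}$ and $Z=O\setminus S$.

We consider three conditions on a veto structure. All coalitions in them are subsets of $I$.
\begin{description}
\item[(V1) Separability.] If $S\in\K$ and $\{x\}\in\K_C$ for every $x\in S$, then $S\in\K_C$.
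\item[(V2) Intersection.] If $M$ is an inclusion-minimal set not in $\K$, and $\{x\}\in\K_{C_x}$ for every $x\in M$, then $\bigcap_{x\in M}C_x\neq\emptyset$.
\item[(V3) Contraction.] If $(Y,x,Z)$ is a split, $\{x\}\in\K_C$ and $Y\in\K_D$, then $\{x\}\in\K_{C\cap D}$.
\end{description}

\subsection{Necessary Conditions}

We begin by extending (W) and (B) to coalitions.

\begin{lemma}\label{lem:coal}
Let $f$ be NOM for $I$, and let $C\subseteq I$.
\begin{itemize}
\item[\textup{(a)}] If $C$ vetoes $S$, and $S$ is a bottom segment of every ballot in $\succ_C$, then $S\subseteq X(\succ_C)$.
\item[\textup{(b)}] If $S\subseteq X(\succ_I)$, and $S$ is a top segment of every ballot in $\succ_{I\setminus C}$, then $S\subseteq X(\succ_C)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), start from ballots with which $C$ vetoes $S$ and change them one at a time into $\succ_C$. By (W) for the group $C$, the set $S$ stays excluded. For (b), change the ballots of $I\setminus C$ one at a time into arbitrary ballots. By (B), the set $S$ stays excluded, and \eqref{eq:cap} gives the claim. \qed
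\end{proof}

The next lemma is the main step. It shows that a coalition that vetoes $x$ need not rank $x$ last, even if it has no power over the outcomes that it ranks lower.

\begin{lemma}\label{lem:nested}
Let $f$ be NOM for $I$, and let $C\subseteq I$ veto $x$. Suppose that each ballot $\succ_i$, $i\in C$, has a bottom segment $S_i\in\K$ containing $x$, and that the sets $S_i$ are totally ordered by inclusion. Then $x\in X(\succ_C)$.
\end{lemma}
\begin{proof}
The coalition $C$ is nonempty because $f$ is onto. Let $S$ be the largest $S_i$. First let the members of $C$ report $(O\setminus S,\,S\setminus\{x\},\,x)$, and let the members of $I\setminus C$ report $(O\setminus S,\,x,\,S\setminus\{x\})$. Since $I$ vetoes $S$, Lemma~\ref{lem:coal}(a) shows that $S$ is excluded.

Next, let the members of $I\setminus C$ change one at a time to $(x,\,O\setminus S,\,S\setminus\{x\})$. By (W), the set $S\setminus\{x\}$ stays excluded. The outcome $x$ stays excluded by Lemma~\ref{lem:coal}(a), since $C$ ranks it last. So all of $S$ is still excluded.

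Now let the members of $C$ change to their ballots $\succ_i$, in order of weakly decreasing $S_i$. By induction, $S_i$ is excluded just before voter $i$ changes her ballot, and by (W) it is excluded just after. At the end $x$ is excluded, although every member of $I\setminus C$ ranks it first. Lemma~\ref{lem:coal}(b) gives $x\in X(\succ_C)$. \qed
\end{proof}

\begin{lemma}\label{lem:nec}
If $f$ is NOM for $I$, then its veto structure on $I$ satisfies \textup{(V1)--(V3)}.
\end{lemma}
\begin{proof}
\textbf{(V1).} Let every member of $C$ rank $S$ at the bottom. Apply Lemma~\ref{lem:nested} to each $x\in S$, with $S_i=S$ for all $i$.

\smallskip\noindent
\textbf{(V2).} Write $M=\{x_0,\dots,x_{p-1}\}$, with indices modulo $p$. Suppose that the coalitions $C_x$ have no common member. For each $i\in I$ choose $j(i)$ with $i\notin C_{x_{j(i)}}$, and let her ballot end with
\[x_{j(i)+1}\succ_i x_{j(i)+2}\succ_i\dots\succ_i x_{j(i)+p-1}.\]
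Fix an index $\ell$. Every $i\in C_{x_\ell}$ has $j(i)\neq\ell$, so her ballot has the bottom segment $\{x_\ell,x_{\ell+1},\dots,x_{j(i)-1}\}$. These cyclic intervals start at the same point, so they are ordered by inclusion. They are proper subsets of $M$, so they belong to $\K$. By Lemma~\ref{lem:nested}, $x_\ell$ is excluded. This holds for every $\ell$ at the same profile, which contradicts $M\notin\K$.

\smallskip\noindent
\textbf{(V3).} Consider the ballots
\[C\cap D:\ (Z,Y,x),\qquad D\setminus C:\ (x,Z,Y),\qquad I\setminus D:\ (Y,x,Z).\]
Each member of $C$ has $\{x\}$ or $Z\cup\{x\}$ as a bottom segment, so $x$ is excluded by Lemma~\ref{lem:nested}. Each member of $D$ has $Y$ or $Y\cup\{x\}$ as a bottom segment, so every $y\in Y$ is excluded by the same lemma. The excluded set $Y\cup\{x\}$ is a top segment for the members of $I\setminus D$. Hence $x\in X(\succ_D)$ by Lemma~\ref{lem:coal}(b). Finally, $f$ is NOM for $D$, and the members of $D\setminus C$ rank $x$ first. Lemma~\ref{lem:coal}(b) for the group $D$ gives $x\in X(\succ_{C\cap D})$. \qed
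\end{proof}

\subsection{Sufficient Conditions}

Given a veto structure, say that a ballot \emph{rejects} $x$ if $x$ lies in one of its bottom segments that belongs to $\K$. Let $R_x(\succ_I)$ be the set of members who reject $x$, and define
\[X^*(\succ_I)=\{x\in O:\ \{x\}\in\K_{R_x(\succ_I)}\}.\]
Thus each member votes against as long a bottom segment as the whole group could veto, and the votes are counted separately for each outcome.

\begin{lemma}\label{lem:suff}
Let a veto structure on $I$ satisfy \textup{(V1)--(V3)}. Then $X^*(\succ_I)\in\K$ for all $\succ_I$. Any function $f$ with $X(\succ_I)=X^*(\succ_I)$ for all $\succ_I$ is onto, has the given veto structure, and is NOM for $I$.
\end{lemma}
\begin{proof}
Suppose that $X^*(\succ_I)\notin\K$. Then it contains a minimal set $M\notin\K$. By (V2), some voter rejects every element of $M$. Her longest bottom segment in $\K$ then contains $M$, a contradiction.

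\smallskip\noindent
\textbf{Veto structure.} If $S\in\K_C$ and the members of $C$ rank $S$ at the bottom, then $C\subseteq R_x$ for all $x\in S$, so $S$ is excluded. Conversely, suppose that $S\subseteq X(\succ_C)$. Then $S\in\K$ by the first paragraph. Given $x\in S$, let the members of $I\setminus C$ rank $x$ first. They do not reject $x$, since $O\notin\K$. Hence $R_x\subseteq C$ and $\{x\}\in\K_C$. By (V1), $S\in\K_C$. The case $C=\emptyset$ shows that $f$ is onto.

\smallskip\noindent
\textbf{Worst case.} Let $S$ be a bottom segment of $\succ_i$ that is excluded when $i$ reports $\succ_i'$. Then $S\in\K$, so $\succ_i$ rejects every $x\in S$. Returning to $\succ_i$ therefore shrinks none of the coalitions $R_x$ with $x\in S$. This proves (W).

\smallskip\noindent
\textbf{Best case.} Let $S\subseteq X^*(\succ_I)$ be a top segment of $\succ_i$, and write $R_x=R_x(\succ_I)$. We show that $\{x\}\in\K_{R_x\setminus\{i\}}$ for every $x\in S$. This proves (B), since $R_x\setminus\{i\}$ does not depend on the ballot of $i$.

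We use induction from the top of $\succ_i=(Y,x,Z)$. If $i\notin R_x$, there is nothing to prove. Otherwise $Z\cup\{x\}\in\K$. Also $Y\cup\{x\}\subseteq S\in\K$, so $(Y,x,Z)$ is a split. By the induction hypothesis, $\{y\}\in\K_{I\setminus\{i\}}$ for all $y\in Y$, and (V1) gives $Y\in\K_{I\setminus\{i\}}$. Now (V3) with $C=R_x$ and $D=I\setminus\{i\}$ gives $\{x\}\in\K_{R_x\setminus\{i\}}$. \qed
\end{proof}

Together, the last two lemmas give our main result.

\begin{theorem}\label{th:main}
Let $\emptyset\neq I\subsetneq N$. A veto structure on $I$ is the veto structure of a rule that is NOM for $I$ if and only if it satisfies \textup{(V1)}, \textup{(V2)} and \textup{(V3)}.
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{lem:nec}. For sufficiency, let a voter outside $I$ choose her favourite element of $O\setminus X^*(\succ_I)$. This set is nonempty because $X^*(\succ_I)\in\K$, and Lemma~\ref{lem:suff} applies. \qed
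\end{proof}

\section{Weak Dictators}

We now ask when some member of the group must have power on her own.

\begin{definition}
A voter $i\in I$ \emph{protects} an outcome $x$ if $I$ vetoes $x$ but $I\setminus\{i\}$ does not.
\end{definition}

Suppose that $f$ is NOM for $I$ and that $i$ protects $x$. By Lemma~\ref{lem:coal}(b), a top segment of her ballot that contains $x$ is never excluded. So her best case is always at least as good for her as $x$. In particular, $x$ is in the option set whenever she ranks it first. In this sense she is a weak dictator over the outcomes that she protects.

\begin{theorem}\label{th:range}
Let $\K$ be a nonempty family of proper subsets of $O$ that is closed under taking subsets.
\begin{itemize}
\item[\textup{(a)}] Suppose that two sets in $\K$ overlap and cover $O$. Under every rule that is NOM for $I$ and has $\K_I=\K$, some member of $I$ protects an outcome.
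\item[\textup{(b)}] Suppose that no two sets in $\K$ do so, and that $m<|I|<n$. Then there is a rule that is NOM for $I$, has $\K_I=\K$, and lets no member of $I$ protect an outcome.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $(Y,x,Z)$ be a split, and suppose that nobody protects an outcome. Then each coalition $I\setminus\{i\}$ vetoes every $y\in Y$, and it vetoes $Y$ by (V1). By (V3), any voter can be removed from any coalition that vetoes $x$, and the remainder still vetoes $x$. Starting from $I$, we find that the empty coalition vetoes $x$. This is impossible for an onto rule.

(b) Set $\K_C=\K$ if $|C|\geq|I|-1$, and $\K_C=\{\emptyset\}$ otherwise. Condition (V1) is immediate. Condition (V2) holds because it involves at most $m<|I|$ coalitions, each of which misses at most one member. Condition (V3) holds because there is no split. Apply Theorem~\ref{th:main}. \qed
\end{proof}

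For $1\leq k\leq m-1$ and $1\leq q\leq|I|$, the \emph{$(k,q)$-structure} lets coalitions with at least $q$ members veto exactly the sets of at most $k$ outcomes, and lets smaller coalitions veto no outcome. For this structure, $X^*$ excludes the outcomes that at least $q$ members rank among their last $k$. The option set is therefore given by a threshold on $(m-k)$-approval scores.

\begin{lemma}\label{lem:quota}
The $(k,q)$-structure on a group of $t$ voters satisfies \textup{(V1)--(V3)} if and only if $q>\frac{kt}{k+1}$ and, in addition, $q=t$ or $k\leq m/2$.
\end{lemma}

\begin{theorem}\label{th:half}
Let $1\leq k\leq m-1$.
\begin{itemize}
\item[\textup{(a)}] Let $k>m/2$. If a rule is NOM for $I$, and $I$ vetoes every set of $k$ outcomes, then some member of $I$ protects at least $k+1$ outcomes. Her best case is always one of her first $m-k$ choices.
\item[\textup{(b)}] Let $k\leq m/2$ and $k+2\leq|I|<n$. There is a rule that is NOM for $I$, under which $I$ vetoes every set of $k$ outcomes and no member protects an outcome.
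\end{itemize}
\end{theorem}
\begin{proof}
(a) Since $2k>m$, two sets of $k$ outcomes overlap and cover $O$. By Theorem~\ref{th:range}(a), some voter $i$ protects some outcome $x$. Let $D=I\setminus\{i\}$.

Suppose that $D$ vetoes each element of a set $Y$ of $m-k$ outcomes. Then $x\notin Y$. Let $Z=O\setminus(Y\cup\{x\})$. We have $|Y\cup\{x\}|=m-k+1\leq k$ and $|Z\cup\{x\}|=k$, so $(Y,x,Z)$ is a split. By (V1), $D$ vetoes $Y$. By (V3) with $C=I$, it vetoes $x$, a contradiction.

So $D$ vetoes at most $m-k-1$ individual outcomes, whereas $I$ vetoes each of the $m$. Voter $i$ therefore protects at least $k+1$ outcomes, and on any ballot one of them is among her first $m-k$.

(b) Apply Theorem~\ref{th:main} and Lemma~\ref{lem:quota} with $t=|I|$ and $q=t-1$. The inequality $t-1>\frac{kt}{k+1}$ is equivalent to $t\geq k+2$. \qed
\end{proof}

By Remark~\ref{rem:set}, part (a) with $k=m-r$ reads as follows for set-valued rules.

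\begin{corollary}\label{cor:ds}
Let $G$ be a set-valued rule that neither optimists nor pessimists can manipulate, with every outcome in some value of $G$. Let $1\leq r<m/2$, and suppose that every set of $r$ outcomes contains a value of $G$. Then there is a voter who always finds one of her first $r$ choices in the returned set. Moreover, there are at least $m-r+1$ outcomes each of which is in the returned set whenever she ranks it first.
\end{corollary}

The case $r=1$ is the Duggan--Schwartz theorem, and for single-valued $G$ it is the Gibbard--Satterthwaite theorem. We have used neither. For $m/2\leq r<m$ and at least $m-r+2$ voters, part (b) gives a counterexample to the last conclusion: return the outcomes that at least two voters rank among their first $r$.

The threshold has a simple explanation. A pessimist wants her ballot to count against her last $k$ outcomes, because all of them might be excluded. An optimist wants it to count in favour of her first $k$, for the same reason. Both wishes can be granted as long as the two segments are disjoint.

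\begin{remark}\label{rem:tight}
The number $k+1$ in Theorem~\ref{th:half}(a) is optimal for every $k>m/2$. Also, the best case condition cannot be dropped: for $m=3$ and $5\leq|I|<n$, there is a rule satisfying \eqref{eq:worst} under which $I$ vetoes every pair of outcomes and nobody protects an outcome.
\end{remark}

\section{Rules with a Veto Function}

So far the informed group was fixed. In this section a voter may know any $t-1$ ballots besides her own, so one rule must be NOM for many overlapping groups. We consider rules that distribute veto power symmetrically.

\begin{definition}
A rule has \emph{veto function} $v$ if a coalition $C$ vetoes a set $S$ exactly when $|S|\leq v(|C|)$. A function $v:\{0,\dots,n\}\to\{0,\dots,m-1\}$ is \emph{feasible} if $v(0)=0$, $v(n)=m-1$, and $v(a+b)\geq v(a)+v(b)$ whenever $a+b\leq n$.
\end{definition}

The veto function of a rule is feasible, since disjoint coalitions can exercise their vetoes together and cannot exclude all outcomes. A feasible function is nondecreasing.

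Our first lemma shows that NOM for small groups forces larger coalitions to have proportionally more veto power. It does not require the rule to have a veto function.

\begin{lemma}\label{lem:growth}
Let $f$ be $q$-NOM, and suppose that every coalition of $q$ voters vetoes every set of $k$ outcomes, where $1\leq k\leq m-1$. Then $k<qm/n$, and every coalition of $s\geq q$ voters vetoes every set of $\lfloor sk/q\rfloor$ outcomes.
\end{lemma}
\begin{proof}
Let $p=\min\{m,\lfloor sk/q\rfloor\}\geq k$. Take any $p$ outcomes $x_0,\dots,x_{p-1}$, with indices modulo $p$, and number the $s$ voters from $0$ to $s-1$. Let the ballot of voter $i$ end with
\[x_{ik}\succ_i x_{ik+1}\succ_i\dots\succ_i x_{ik+k-1}.\]
Since $sk\geq pq$, each $x_j$ is among the last $k$ outcomes of at least $q$ voters. Let $C$ consist of $q$ of them. Their bottom segments starting at $x_j$ are cyclic intervals of length at most $k$ with a common starting point. So they belong to $\K_C$ and are ordered by inclusion. Lemma~\ref{lem:nested} with $I=C$ shows that $x_j$ is excluded.

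The $s$ voters therefore veto all $p$ outcomes. In particular $p<m$, so $p=\lfloor sk/q\rfloor$. For $s=n$ this gives $nk/q<m$. \qed
\end{proof}

The inequality $k<qm/n$ is Moulin's proportional veto bound~\cite{Mou81}. He derived it from stability against coalitions, whereas here it follows from the incentives of single voters.

For a feasible $v$, let $q$ be the least $s$ with $v(s)>0$, and let $k=v(q)$. For $t\geq q$, consider the following conditions.
\begin{description}
\item[(T1)] $v(t)=k$.
\item[(T2)] $v(s)\geq\lfloor sk/q\rfloor$ for all $s$ with $q\leq s\leq n$.
\item[(T3)] $t=q$ or $k\leq m/2$.
\end{description}

\begin{lemma}\label{lem:tnec}
If a $t$-NOM rule has veto function $v$, then $v(t)=0$ or \textup{(T1)--(T3)} hold.
\end{lemma}
\begin{proof}
Suppose that $v(t)>0$, so that $t\geq q$. Take $C\subseteq I$ with $|C|=q$ and $|I|=t$. The group $I$ vetoes a set of $v(t)$ outcomes, and $C$ vetoes each of them. By (V1), $C$ vetoes the whole set, which gives (T1). The rule is $q$-NOM by Lemma~\ref{lem:seg}, so Lemma~\ref{lem:growth} gives (T2). By (T1), the veto structure on $I$ is the $(k,q)$-structure, and Lemmas~\ref{lem:nec} and~\ref{lem:quota} give (T3). \qed
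\end{proof}

\begin{lemma}\label{lem:tsuff}
Let $v$ be feasible and let $1\leq t\leq n-1$. If $m=3$ and $t=n-1$, assume that $v(n-1)\leq 1$. If $v(t)=0$ or \textup{(T1)--(T3)} hold, then some anonymous and unanimous $t$-NOM rule has veto function $v$. For $m\geq 4$, it can be chosen to be Pareto efficient.
\end{lemma}

The two lemmas give the following characterization.

\begin{theorem}\label{th:function}
Let $v$ be feasible and let $1\leq t\leq n-1$. If $m=3$ and $t=n-1$, assume that $v(n-1)\leq 1$. Then $v$ is the veto function of a $t$-NOM rule if and only if $v(t)=0$ or \textup{(T1)--(T3)} hold.
\end{theorem}

For $t=n$ no veto function is attainable, because the rule must be a dictatorship.

We finish with two applications. A rule satisfies the \emph{majority criterion} if it elects any outcome that more than half of the voters rank first. Examples are plurality, plurality with runoff, STV and all Condorcet extensions.

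\begin{corollary}\label{cor:maj}
For odd $n\geq 3$, a rule that satisfies the majority criterion is $t$-NOM if and only if $t<n/2$.
\end{corollary}

The same threshold holds for joint deviations by $t$ voters~\cite{ABF26}.

\begin{corollary}\label{cor:prop}
Let $n\geq m\geq 4$. A $t$-NOM rule with the proportional veto function, given by $v(s)=\lceil sm/n\rceil-1$ for $s\geq 1$, exists if and only if $t\leq 2n/m$.
\end{corollary}

\section{Conclusion}

We characterized the veto power that an onto rule can give to the coalitions of an informed group without obvious manipulations by its members, when at least one ballot is hidden from them. Weak dictators do not depend on the ability to single out a winner. Some member protects an outcome as soon as two vetoable sets overlap and cover all outcomes. For rules with a veto function and at least four outcomes, we gave the answer at every level of information between NOM and strategyproofness.

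Our theorems classify distributions of power and do not list all the rules that attain them. The rules that we construct give the hidden ballots the final choice, and they serve to prove existence. Three questions remain open. The first is to characterize asymmetric veto structures when informed groups overlap. The second is to characterize veto power under the worst case condition alone, where Remark~\ref{rem:tight} shows that the answer is different. The third is the case that Theorem~\ref{th:function} omits, $m=3$ with $t=n-1$ and $v(n-1)=2$, for which we proved only necessity.

\section*{Appendix}

\paragraph{Proof of Lemma~\ref{lem:seg}}
\begin{proof}
Let $F$ and $F'$ be the option sets under $\succ_i$ and $\succ_i'$. The worst element of $F'$ is better than the worst element of $F$ if and only if some bottom segment of $\succ_i$ meets $F$ and misses $F'$. So \eqref{eq:worst} is equivalent to (W). The best element of $F'$ is better than the best element of $F$ if and only if some top segment of $\succ_i$ meets $F'$ and misses $F$. So \eqref{eq:best} is equivalent to (B). To obtain (W) and (B) for $C\subseteq I$, apply them for $I$ at each $\succ_{I\setminus C}$ and use \eqref{eq:cap}. \qed
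\end{proof}

\paragraph{Proof of Lemma~\ref{lem:quota}}
\begin{proof}
Condition (V1) always holds. The minimal sets outside $\K$ have $k+1$ elements. There are $k+1$ coalitions of size at least $q$ with no common member if and only if $(k+1)(t-q)\geq t$. So (V2) is equivalent to $q>\frac{kt}{k+1}$.

A split exists if and only if $2k>m$, so (V3) holds when $k\leq m/2$. If $q=t$, the hypotheses of (V3) force $C=D=I$, and it holds again. If $q<t$ and $k>m/2$, any split and any two distinct coalitions of size $q$ violate (V3). \qed
\end{proof}

\paragraph{Proof of Remark~\ref{rem:tight}}
\begin{proof}
By Remark~\ref{rem:set}, it is enough to specify the option sets.

For the first claim, let $I=\{1,2\}$, and let $Z_1,Z_2$ be disjoint sets of $m-k-1$ outcomes each. Let the option set be $\{a_1,a_2\}$, where $a_i$ is the favourite outcome of voter $i$ outside $Z_i$. Every outcome is possible. A deviation by $i$ can only replace $a_i$ by an outcome that she likes less, so \eqref{eq:worst} and \eqref{eq:best} hold. Every set of $m-k$ outcomes meets both $O\setminus Z_1$ and $O\setminus Z_2$, so $I$ vetoes every set of $k$ outcomes. Voter $i$ protects exactly the $k+1$ outcomes outside $Z_i$.

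For the second claim, call an outcome \emph{weak} if at most one member ranks it first, and \emph{safe} if at most one member ranks it last. Exclude an outcome if it is weak and some other outcome is safe. Not all three outcomes are weak, so the option set is nonempty. If $|I|-1$ members rank $x$ first, the option set is $\{x\}$. Hence $I$ vetoes every pair and nobody protects an outcome.

It remains to check (W) for a voter with preference $(x,y,z)$. If a deviation excludes $z$, then so does her true ballot, which ranks neither $z$ first nor another outcome last. Suppose that a deviation excludes $y$ and $z$. Then both are weak, so at most two members rank $x$ last. If $x$ were not safe, both $y$ and $z$ would be safe, and counting last places would give $|I|\leq 4$. So $x$ is safe. Her true ballot keeps $x$ safe and keeps $y$ and $z$ weak, so it excludes both. \qed
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:tsuff}}
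\begin{proof}
Let $k_0=v(t)$, which is either $0$ or $k$. Given ballots $\succ_C$, call an outcome $x$ \emph{eliminated} if at least one of the following holds.
\begin{description}
\item[(E1)] There are a coalition $D\subseteq C$ and a set $S\ni x$ with $|S|\leq v(|D|)$, such that $S$ is a bottom segment for every member of $D$.
\item[(E2)] At least $q$ members of $C$ rank $x$ among their last $k_0$ outcomes.
\end{description}
Let $E(\succ_C)$ be the set of eliminated outcomes. Adding ballots can only enlarge it. Adding ballots that rank $x$ first cannot add $x$ to it, because both conditions involve only proper bottom segments.

\smallskip\noindent
\textbf{Step 1: $|E(\succ_C)|\leq v(|C|)$.}
If (E1) holds with $|S|\leq k_0$, then $|D|\geq q$ and (E2) holds as well. Among the sets of more than $k_0$ outcomes that occur in (E1), let $S_1,\dots,S_r$ be the inclusion-maximal ones. Let $D_j$ consist of all members of $C$ for whom $S_j$ is a bottom segment, so that $|S_j|\leq v(|D_j|)$. The coalitions $D_j$ are disjoint, because the bottom segments of one ballot are ordered by inclusion. Let $s$ be the number of members of $C$ outside them.

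The last $k_0$ outcomes of a member of $D_j$ lie in $S_j$. So an eliminated outcome outside $S_1\cup\dots\cup S_r$ is among the last $k_0$ outcomes of at least $q$ of the $s$ remaining members. There is no such outcome if $k_0=0$ or $s<q$. Otherwise there are at most $\lfloor sk/q\rfloor\leq v(s)$ of them, by (T2). Feasibility of $v$ gives
\[|E(\succ_C)|\leq v(s)+\sum_{j=1}^r v(|D_j|)\leq v(|C|).\]

\smallskip\noindent
\textbf{Step 2: the rule.}
At a full profile $\succ$, call an outcome \emph{admissible} if it is not eliminated and, when $m\geq 4$, is also Pareto optimal. By Step 1, some outcome is not eliminated. If $x$ Pareto dominates $y$ and $x$ is eliminated, then so is $y$. Hence an admissible outcome exists.

Identify $O$ with $\mathbb{Z}_m$, and give each ballot a code in $\mathbb{Z}_m$. For $m\geq 4$, choose the codes so that, for each $x$, the ballots that rank $x$ first take all $m$ values. This is possible because $(m-1)!\geq m$. For $m=3$, let the code of a ballot be its second outcome. The rule returns the sum of the $n$ codes if this outcome is admissible, and otherwise the first admissible outcome in a fixed order.

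The rule is anonymous, and it is Pareto efficient for $m\geq 4$. It is unanimous, because a common first choice leads to the elimination of all other outcomes by (E1). It satisfies $E(\succ_C)\subseteq X(\succ_C)$ for every $C$.

\smallskip\noindent
\textbf{Step 3: the option sets.}
Call $C$ \emph{exceptional} if $C=N$, or if $m=3$, $|C|=n-1$ and $v(n-1)=2$. We show that $X(\succ_C)=E(\succ_C)$ for every other $C$. Let $x\notin E(\succ_C)$. We need ballots for the voters outside $C$ that keep $x$ admissible and make the codes sum to $x$.

\noindent
\emph{Case 1 ($m\geq 4$).} All voters outside $C$ rank $x$ first, so $x$ is admissible. One of them chooses the required code.

\noindent
\emph{Case 2 ($m=3$ and $|C|\leq n-2$).} Again they all rank $x$ first. Let $y,z$ be the other outcomes. Two of these voters can contribute $y+y$, $y+z$ or $z+z$, and these are all three residues.

\noindent
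\emph{Case 3 ($m=3$, $|C|=n-1$ and $v(n-1)\leq 1$).} The remaining voter obtains the codes $y$ and $z$ by ranking $x$ first. For the code $x$, name the other outcomes so that not all members of $C$ rank $y$ first, and let her report $(y,x,z)$. The only proper bottom segment of this ballot that contains $x$ is $\{x,z\}$. It could occur in (E1) only with $D=N$, which would require everyone to rank $y$ first. Her ballot does not count against $x$ in (E2) either, since $k_0\leq v(n-1)\leq 1$. So $x$ is admissible.

\smallskip\noindent
\textbf{Step 4: veto power and incentives.}
By (E1), a coalition $C$ vetoes every set of at most $v(|C|)$ outcomes. It vetoes no larger set. This follows from Steps 1 and 3 if $C$ is not exceptional, and from $v(|C|)=m-1$ if it is. So the rule has veto function $v$, and in particular it is onto.

By assumption, no group $I$ of size $t$ is exceptional. If $v(t)=0$, all its option sets equal $O$, and the rule is NOM for $I$. Otherwise $v(t)=k$, so within $I$ condition (E1) implies (E2). Hence $X(\succ_I)$ is the set $X^*(\succ_I)$ of the $(k,q)$-structure. By (T1) and (T2), $\lfloor tk/q\rfloor\leq k$, that is, $q>\frac{kt}{k+1}$. Together with (T3), Lemmas~\ref{lem:quota} and~\ref{lem:suff} show that the rule is NOM for $I$. \qed
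\end{proof}

\paragraph{Proof of Corollary~\ref{cor:maj}}
\begin{proof}
If $t<n/2$, the hidden voters form a majority, so every option set equals $O$. If $t>n/2$, a $t$-NOM rule is $q$-NOM for $q=(n+1)/2$. Any $q$ voters veto every set of $m-1$ outcomes. Since $q\leq 2n/3$, Lemma~\ref{lem:growth} gives $m-1<2m/3$, which contradicts $m\geq 3$. \qed
\end{proof}

\paragraph{Proof of Corollary~\ref{cor:prop}}
\begin{proof}
For $s\geq 1$, the value $v(s)$ is the largest integer strictly below $sm/n$, so $v$ is feasible. We have $q=\lfloor n/m\rfloor+1\leq 2n/m$, and hence $k=1$. Condition (T2) holds because $\lfloor s/q\rfloor<sm/n$, and (T3) holds because $1\leq m/2$. Finally, $v(t)\leq 1$ if and only if $t\leq 2n/m$, and every such $t$ is smaller than $n$. Apply Lemmas~\ref{lem:tnec} and~\ref{lem:tsuff}. \qed
\end{proof}

\end{document}
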